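\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{xcolor}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
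\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{F_{\tau}}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}

\title{Optimal Dimension-Free Bounds for Exact Penalized Cardinality-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Exact penalization turns a convex program with a cardinality constraint into the minimization of a nonsmooth convex $L_\tau$-Lipschitz function over the $s$-sparse vectors. The bounds of Pan, Xie, Xiu and Tao for the projected subgradient method on this problem contain a residual $L_\tau\|\x^*\|$ that does not decrease with the number of iterations. We remove this residual by branching on averaged subgradients. With $K$ subgradient evaluations, all at $s$-sparse points, we obtain an $s$-sparse point whose global optimality gap is $O(L_\tau RK^{-1/(2s)})$, where $R$ bounds the norm of a solution. With stochastic subgradients of second moment at most $M^2$, the expected gap is $O(MRK^{-1/(2s+2)})$. Neither bound depends on the dimension, relaxes the sparsity level, or uses restricted strong convexity or smoothness. We prove matching lower bounds for all randomized methods, so both rates are optimal up to absolute constants for every $s$ and $K$.
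\end{abstract}

\section{Introduction}

We study the cardinality-constrained optimization (CCO) problem
\begin{equation}\label{P1}
\min_{\x\in\R^n}~f(\x)\quad\mathrm{s.t.}\quad g(\x)\le0,~~h(\x)=0,~~\|\x\|_0\le s,
\end{equation}
where $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ are continuously differentiable, $\|\x\|_0$ counts the nonzero entries of $\x$, and $1\le s<n$. With $\psi(\x):=\|g^+(\x)\|_1+\|h(\x)\|_1$ and $\tau>0$, its penalized form is
\begin{equation}\label{P2}
\min_{\x\in\R^n}~\F(\x):=f(\x)+\tau\psi(\x)\quad\mathrm{s.t.}\quad\|\x\|_0\le s.
\end{equation}
Such models arise in regression, signal recovery and portfolio design; see the survey \cite{Till}.

\subsection{Literature review}

Three lines of work give global guarantees for problems of this type.

\begin{itemize}
\item \textit{The first line} searches over supports. Enumeration solves $\binom ns$ convex problems, and mixed-integer and best-first methods \cite{BKM,SM} prune this search. For consistent sparse linear systems, accuracy $\varepsilon$ can be reached in time roughly $(n/\varepsilon)^{s/2}$ \cite{PSZ}. The method closest in spirit to ours is multipath matching pursuit \cite{KWS}. It branches on the columns most correlated with a least-squares residual, and it is analyzed under the restricted isometry property.

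\item \textit{The second line} analyzes thresholding methods under restricted strong convexity and smoothness, and allows more nonzero entries than the comparison point has \cite{JTK,LB,AS}. The support is enlarged by a factor that grows with the restricted condition number, and a matching conditional hardness result appears in \cite{LMW}. The smoothness assumption generally fails for $\F$, and the enlarged support is infeasible for \eqref{P2}.

\item \textit{The third line} assumes only that $\F$ is convex and $L_\tau$-Lipschitz. Liu, Li and Shen \cite{LLS} studied the projected subgradient method (PSM), which keeps the $s$ largest entries after each step. Pan, Xie, Xiu and Tao \cite{PXXT} proved local exactness of \eqref{P2} under a pseudonormality condition and sharpened the bounds of \cite{LLS}. For a solution $\x^*$ with $\|\x^1-\x^*\|\le\epsilon$ and stepsizes $\alpha_t$, their Theorem 4.1 gives
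\begin{equation}\label{old}
\min_{t\le k}\F(\x^t)-\F(\x^*)\le\mathcal E_k+L_\tau\|\x^*\|,
\qquad
\mathcal E_k:=\frac{\epsilon^2+L_\tau^2\sum_{t=1}^k\alpha_t^2}{2\sum_{t=1}^k\alpha_t}.
\end{equation}
Their Theorem 4.4 is a stochastic analogue with a similar residual.
\end{itemize}

Since $\F(0)-\F(\x^*)\le L_\tau\|\x^*\|$, the bound \eqref{old} is already met by the origin. Oracle complexity has been studied for mixed-integer convex programs \cite{BJKM}, and for stochastic problems with a sparse optimum when the output may be dense \cite{ABRW}. We are not aware of such results for \eqref{P2}.

\textit{Can the residual in \eqref{old} be driven to zero at a rate independent of $n$, without further structural assumptions, and what is the best such rate?}

\subsection{Contributions}

We answer both parts of the question. Table \ref{tab} compares the bounds.

\begin{itemize}
\item[(1)] We give a branching projected subgradient method that divides the residual in \eqref{old} by $\sqrt b$, for any integer $b\ge1$, using at most $(6b)^s$ subgradient runs (Theorem \ref{thm:branch}). Some change to PSM is necessary (Example \ref{ex}).

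\item[(2)] For a total of $K$ queries and $\|\x^*\|\le R$, we obtain the gap $CL_\tau RK^{-1/(2s)}$ with exact subgradients (Theorem \ref{thm:det}) and $CMRK^{-1/(2s+2)}$ with stochastic ones (Theorem \ref{thm:sto}). Here $C$ is an absolute constant. Under pseudonormality, the outputs approach the set of global solutions of \eqref{P1} (Corollary \ref{cor}).

\item[(3)] We prove that no method improves either dimension-free rate by more than an absolute constant (Theorem \ref{thm:low}). In particular, the number of queries needed for a small gap is necessarily exponential in $s$.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\caption{Bounds on the optimality gap, with the new terms in \textcolor{red}{red}. In the last row, $\beta$ is the stepsize and $M_1$ bounds the mean norm of the stochastic subgradients.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Setting & Bounds in \cite{PXXT} & This paper\\ \hline\hline
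Runs of $k$ steps & $\mathcal E_k+L_\tau\|\x^*\|$ (one run) & $\mathcal E_k+\textcolor{red}{L_\tau\|\x^*\|/\sqrt b}$ ($(6b)^s$ runs)\\ \hline
$K$ exact queries & $\mathcal E_K+L_\tau\|\x^*\|$ & \textcolor{red}{$\Theta(L_\tau RK^{-1/(2s)})$}\\ \hline
$K$ stochastic queries & $\frac{\epsilon^2}{2\beta K}+\frac{\beta M^2}{2}+M_1\|\x^*\|$ & \textcolor{red}{$\Theta(MRK^{-1/(2s+2)})$}\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}

Section \ref{sec2} fixes the setting and states the known results that we use. Section \ref{sec3} transfers gaps for \eqref{P2} to \eqref{P1}. Section \ref{sec4} contains the methods, their analysis and the lower bounds. Section \ref{sec5} closes with two open questions.

\section{Preliminaries}\label{sec2}

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean, and $B_R$ is the closed ball of radius $R$ about the origin, with $B_\infty=\R^n$. We write $[n]=\{1,\dots,n\}$, and $\Gamma(\x)$ for the support of $\x$. For $J\subseteq[n]$, the complement is $\overline J$, the indicator vector is $\one_J$, and $\x_J$ is obtained by setting the entries outside $J$ to zero. Put
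\[
S:=\{\x\mid\|\x\|_0\le s\},\qquad S_J:=\{\x\mid\Gamma(\x)\subseteq J\},\qquad X_J:=S_J\cap B_R.
\]
Projection onto and distance to a closed convex set $X$ are denoted by $\Pi_X$ and $\dist(\cdot,X)$. The letters $c,C,C_0,C_1,\dots$ and the constants in $O(\cdot)$ are absolute.

\subsection{Assumptions and oracles}

\begin{ass}\label{ass}
The functions $f,g_1,\dots,g_m$ are convex and Lipschitz on $\R^n$, and $h$ is affine.
\end{ass}

This assumption is in force throughout. It makes $\F$ convex and $L_\tau$-Lipschitz for some $L_\tau>0$. These two properties are what \cite{PXXT} uses to prove \eqref{old}, and our upper bounds for \eqref{P2} use nothing else about $\F$.

An \emph{exact query} at $\x$ returns $\F(\x)$ and some $\bd\in\partial\F(\x)$. A \emph{stochastic query} at $\x$ returns only a random vector $\tilde\bd$ such that, conditionally on the past,
\begin{equation}\label{oracle}
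\E\tilde\bd\in\partial\F(\x),\qquad\E\|\tilde\bd\|^2\le M^2.
\end{equation}

\subsection{Convex bodies}

\begin{lemma}\label{lem:geo}
Let $P\subset\R^q$ be a convex body, $q\ge1$.
\begin{itemize}
\item[(1)] A closed halfspace containing the centroid of $P$ contains at least a fraction $1/e$ of its volume.
\item[(2)] A simplex of largest volume in $P$ has volume at least $q^{-q}\vol P$.
\item[(3)] If $P$ is the intersection of finitely many convex sets, then at most $2q$ of them have an intersection of volume at most $(C_0q)^{2q}\vol P$, where $C_0\ge1$.
\end{itemize}
\end{lemma}

Part (1) is due to Gr\"unbaum \cite{Gr}, and part (3) to Nasz\'odi \cite[Theorem 1.1]{Na}. Part (2) is classical. By maximality, all barycentric coordinates of a point of $P$ are at most $1$, so $P$ lies in a homothet of the simplex with ratio $-q$.

\subsection{Constraint qualifications}

The limiting normal cone $N_S(\x)$ is the union of the subspaces $S_{\overline J}$ over all $J\supseteq\Gamma(\x)$ with $|J|=s$.

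\begin{definition}[\cite{PXXT}]
A feasible point $\x$ of \eqref{P1} is CC-pseudonormal if there are no $\lambda\in\R^m_+$, $\mu\in\R^p$ and sequence $\x^k\to\x$ in $S$ such that the function $G=\langle\lambda,g\rangle+\langle\mu,h\rangle$ satisfies $G(\x)=0$, $-\nabla G(\x)\in N_S(\x)$ and $G(\x^k)>0$ for all $k$.
\end{definition}

Ordinary pseudonormality is the same condition with $S$ replaced by the whole space and $N_S(\x)$ by $\{0\}$.

\begin{lemma}[\cite{BO}]\label{lem:BO}
At a pseudonormal local minimizer of a smooth program with equality and inequality constraints, Karush-Kuhn-Tucker multipliers exist.
\end{lemma}

\section{Exact penalization for problem (\ref{P1})}\label{sec3}

Theorem 3.2 of \cite{PXXT} gives exactness near a strict local minimizer. Our methods are global, so we need a global version. For convex data it follows from Lemma \ref{lem:BO} by a routine argument, and strictness is not needed. See \cite{XY} for local exactness under other conditions.

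\begin{proposition}\label{prop}
Let $R<\infty$. Suppose that the optimal value $f^*$ of \eqref{P1} is attained in $B_R$, and that every optimal solution in $B_R$ is CC-pseudonormal. Then there is $\tau^*>0$, depending on the instance, such that $F_{\tau^*}\ge f^*$ on $S\cap B_R$. Consequently, for $\tau>\tau^*$ and $\x\in S\cap B_R$,
\begin{equation}\label{transfer}
\max\{f(\x)-f^*,\ (\tau-\tau^*)\psi(\x)\}\le\F(\x)-f^*.
\end{equation}
\end{proposition}

\begin{proof}
It suffices to show, for each $J$ with $|J|=s$, that $\F\ge f^*$ on $X_J$ for large $\tau$. Consider the compact set $\{\x\in X_J\mid f(\x)\le f^*\}$. If $\psi$ has no zero on it, then $\psi$ is bounded away from zero there, and the claim follows.

Otherwise the set contains an optimal solution $\bar\x$. Since $S_{\overline J}\subseteq N_S(\bar\x)$, this point is pseudonormal for the program restricted to $S_J$, so it has multipliers $(\lambda,\mu)$. The convex function $f+\langle\lambda,g\rangle+\langle\mu,h\rangle$ attains its minimum $f^*$ over $S_J$ at $\bar\x$. It is bounded above by $\F$ once $\tau\ge\|(\lambda,\mu)\|_\infty$.

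Finally, \eqref{transfer} follows from $f\le\F=F_{\tau^*}+(\tau-\tau^*)\psi$.
\end{proof}

\section{Optimal bounds for convergent methods}\label{sec4}

\subsection{Branching projected subgradient method}

The residual in \eqref{old} cannot be reduced by a better analysis of PSM.

\begin{example}\label{ex}
Let $n=2$, $s=1$, $f=0$, $h(\x)=x_2-1$ and $\tau=1$. Then $L_\tau=1$ and $\x^*=(0,1)^\top$. Started at $(1,0)^\top$ with stepsizes $\alpha_t<1$, PSM never moves, and its gap equals $L_\tau\|\x^*\|$.
\end{example}

Algorithm \ref{alg1} keeps the support fixed during each run, and uses the averaged subgradient of that run to choose the supports to try next. Besides the queries, a step costs $O(n)$ operations and a node needs one sort.

\begin{algorithm}[ht]
\caption{Branching projected subgradient method (BPSM)}\label{alg1}
\KwIn{$\x^1\in\R^n$, $R\in(0,\infty]$, stepsizes $\alpha_1,\dots,\alpha_k>0$, integers $b\ge1$ and $0\le r\le s$. Start a tree with root $J=\emptyset$.}
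\While{some node $J$ is unprocessed}{
(\textit{Step 1}) Put $\y^1=\Pi_{X_J}(\x^1)$. For $t=1,\dots,k$, query $\bd^t\in\partial\F(\y^t)$ and put $\y^{t+1}=\Pi_{X_J}(\y^t-\alpha_t\bd^t)$. Let $\bu^J$ be the best of $\y^1,\dots,\y^k$, and let $\bv^J=\sum_t\alpha_t\bd^t/\sum_t\alpha_t$.

(\textit{Step 2}) Rank the indices $i\in\overline J$ by decreasing $|v^J_i|$, breaking ties by index. For each $j=1,\dots,r-|J|$ and each set $D$ of $j$ indices of rank at most $jb$, add the child $J\cup D$.
}
\KwOut{The point $\hat\x$ with the least value of $\F$ among all $\bu^J$.}
\end{algorithm}

The next two lemmas hold for arbitrary vectors $\bd^t$, so they also cover the stochastic method.

\begin{lemma}\label{lem:tree}
The tree has at most $(6b)^r$ nodes. At each node $J$ and for each $\x\in B_R$,
\begin{equation}\label{basic}
\frac{\sum_t\alpha_t\langle\bd^t,\y^t-\x\rangle}{\sum_t\alpha_t}
\le\frac{\|\x^1-\x\|^2+\sum_t\alpha_t^2\|\bd^t\|^2}{2\sum_t\alpha_t}-\langle\bv^J,\x_{\overline J}\rangle.
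\end{equation}
\end{lemma}

\begin{proof}
A node of cardinality $l\ge1$ is reached by adding sets whose sizes form one of the $2^{l-1}$ compositions of $l$. A set of size $j$ can be chosen in at most $\binom{jb}{j}\le(eb)^j$ ways. So there are at most $1+\frac12\sum_{l=1}^r(2eb)^l\le(6b)^r$ nodes.

We have $\Pi_{X_J}(\x)=\x_J$. Nonexpansiveness of the projection gives $\|\y^1-\x_J\|\le\|\x^1-\x\|$ and
\[
2\alpha_t\langle\bd^t,\y^t-\x_J\rangle\le\|\y^t-\x_J\|^2-\|\y^{t+1}-\x_J\|^2+\alpha_t^2\|\bd^t\|^2.
\]
Summing over $t$ and writing $\x=\x_J+\x_{\overline J}$ proves \eqref{basic}.
\end{proof}

Call a node $J$ \emph{terminal for} $\x^*$ if $J\subseteq\Gamma(\x^*)$ and no child of $J$ is contained in $\Gamma(\x^*)$. Such a node is found by descending from the root. At a terminal node the last term of \eqref{basic} is small. The proof uses the blockwise tail estimate familiar from compressed sensing \cite{CRT}.

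\begin{lemma}\label{lem:term}
Let $J$ be terminal for $\x^*$, and put $A=\Gamma(\x^*)\setminus J$ and $\bv=\bv^J$.
\begin{itemize}
\item[(1)] If $\|\x^*\|_0\le r$, then $\|\bv_A\|^2\le\|\bv\|^2/b$.
\item[(2)] If $\|\x^*\|_0=r+1$ and $|J|<r$, then $\|\bv_A\|^2\le2\|\bv\|^2/b$.
\end{itemize}
\end{lemma}

\begin{proof}
List $A$ in order of rank as $a_1,a_2,\dots$, and let $l=\min\{|A|,r-|J|\}$. For $j\le l$ the rank of $a_j$ exceeds $jb$, since otherwise $J\cup\{a_1,\dots,a_j\}$ would be a child. Hence $v_{a_j}^2$ is at most the mean of $v_i^2$ over the indices of ranks $(j-1)b+1,\dots,jb$. These blocks are disjoint, so $\sum_{j\le l}v_{a_j}^2\le\|\bv\|^2/b$. In case (1), $l=|A|$. In case (2), $l=|A|-1\ge1$, and the one remaining term is at most $v_{a_1}^2\le\|\bv\|^2/b$.
\end{proof}

\begin{theorem}\label{thm:branch}
Let $\x^*\in B_R$ satisfy $\|\x^*\|_0\le r$ and $\|\x^1-\x^*\|\le\epsilon$. Then BPSM makes at most $(6b)^rk$ queries, all in $S$, and returns $\hat\x\in S$ with
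\[
\F(\hat\x)-\F(\x^*)\le\frac{\epsilon^2+L_\tau^2\sum_{t=1}^k\alpha_t^2}{2\sum_{t=1}^k\alpha_t}+\frac{L_\tau\|\x^*\|}{\sqrt b}.
\]
With $r=s$ and $R=\infty$, this applies to any optimal solution of \eqref{P2}.
\end{theorem}

\begin{proof}
By convexity, $\F(\bu^J)-\F(\x)$ is at most the left side of \eqref{basic}. Take $\x=\x^*$ and a terminal node $J$. Since $\|\bd^t\|\le L_\tau$ and $\|\bv^J\|\le L_\tau$, Lemma \ref{lem:term}(1) gives $|\langle\bv^J,\x^*_{\overline J}\rangle|\le L_\tau\|\x^*\|/\sqrt b$, and the bound follows.
\end{proof}

With $k=b$ and a suitable constant stepsize, this gives the rate $K^{-1/(2s+2)}$ in the total number $K$ of queries. Most of these queries are spent on supports of size $s$. Solving each such subproblem by a cutting-plane method would improve the exponent but leave a logarithmic factor. The next lemma avoids that factor by learning the shape of a sublevel set once and reusing it for every choice of the last index. Its tools are shallow cuts, as in \cite{GLS}, and the center-of-gravity method \cite{Le,Ne}.

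\begin{lemma}\label{lem:last}
Let $L_\tau=R=1$, $0<\eta\le1$ and $|J|=s-1$. Suppose that we are given $\bu\in X_J$ and $\bv\in B_1$ with
\begin{equation}\label{cert}
\F(\bu)\le\F(\x)+\eta-\langle\bv,\x_{\overline J}\rangle\qquad\text{for all }\x\in B_1.
\end{equation}
Then $O(s^3/\eta^2)$ exact queries in $S\cap B_1$ suffice to find $\y\in S\cap B_1$ such that $\F(\y)\le\F(\x)+2\eta$ for all $\x\in B_1$ with $|\Gamma(\x)\setminus J|\le1$.
\end{lemma}

\begin{proof}
Put $q=s-1$, $a=\F(\bu)$ and $Q=\{\x\in X_J\mid\F(\x)\le a+\eta\}$. A query at $\z$ yields a \emph{cut} $\ell(\x)=\F(\z)+\langle\bd,\x-\z\rangle$, and $\ell\le\F$ on $\R^n$. Volumes are taken in $S_J$ or in $S_{J\cup\{i\}}$, as appropriate.

\smallskip
\textit{Step 1: describing $Q$ by few cuts.} We find a set $\mathcal L$ of at most $2q$ cuts such that
\begin{equation}\label{round}
\vol P'\le(C_0s^2)^{2s}\vol Q,\qquad P':=\{\x\in X_J\mid\ell(\x)\le a+\eta~~\forall\ell\in\mathcal L\}.
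\end{equation}
For $s=1$, take $\mathcal L=\emptyset$ and give a point the volume $1$.

For $s\ge2$, start with $P=X_J$ and repeat the following round. Let $\bc$ be the centroid of $P$, and let $\bw^1,\dots,\bw^s$ be the vertices of a largest simplex in $P$. Query the points $\z^j=(1-1/s)\bc+\bw^j/s$. If all of them lie in $Q$, stop. Otherwise take the cut $\ell$, with gradient $\bd$, at some $\z^j\notin Q$, and replace $P$ by $P\cap\{\ell\le a+\eta\}$.

Each round preserves $Q\subseteq P$. Since $\ell(\z^j)>a+\eta$, the removed part contains
\[
\bw^j/s+(1-1/s)\{\x\in P\mid\langle\bd,\x-\bc\rangle\ge0\}.
\]
By Lemma \ref{lem:geo}(1), this set has volume at least $(1-1/s)^{s-1}e^{-1}\vol P\ge e^{-2}\vol P$. On the other hand, $Q\supseteq(1-\eta/2)\bu+(\eta/2)X_J$ by the Lipschitz property. So the process stops after $O(s\log(2/\eta))$ rounds of $s$ queries each.

At that time $Q$ contains $\conv\{\z^1,\dots,\z^s\}$, and Lemma \ref{lem:geo}(2) gives $\vol P\le(sq)^q\vol Q$. Applying Lemma \ref{lem:geo}(3) to $X_J$ and the halfspaces defining $P$ yields \eqref{round}.

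\smallskip
\textit{Step 2: trying the last index.} For each $i\notin J$ with $|v_i|>\eta$, define
\[
\rho_i:=\eta^{-1}\max\big(\{|v_i|\}\cup\{|(\nabla\ell)_i|:\ell\in\mathcal L\}\big)>1,\qquad
P_i:=\{\x\in X_{J\cup\{i\}}\mid\ell(\x)\le a+\eta~~\forall\ell\in\mathcal L\}.
\]
The vector $\bv$ and the gradients $\nabla\ell$ have norm at most $1$, so $\sum_i\rho_i^2\le2s/\eta^2$.

If $\x\in P_i$, then $|x_i|\le1$ and $\ell(\x_J)\le a+(1+\rho_i)\eta$ for all $\ell\in\mathcal L$. Since $\ell(\bu)\le a$, the point $\bu+(\x_J-\bu)/(1+\rho_i)$ lies in $P'$. Therefore
\begin{equation}\label{volPi}
\vol P_i\le2(2\rho_i)^{s-1}\vol P'.
\end{equation}

Put $\Lambda_i=s(6\rho_i^2)^s(C_0s^2)^{2s}$. Starting from $P_i$, perform $\lceil3\log\Lambda_i\rceil$ center-of-gravity steps. Each step queries the centroid $\z$ of the current body and keeps the part where $\langle\bd,\x-\z\rangle\le0$. We stop early if $\bd_{J\cup\{i\}}=0$, in which case $\z$ minimizes $\F$ on $S_{J\cup\{i\}}$. Since $\log\Lambda_i=O(s^2\rho_i^2)$, all indices together need $O(s^3/\eta^2)$ queries. Let $\y$ be the best of $\bu$ and the queried points.

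\smallskip
\textit{Step 3: accuracy.} Let $\x$ be as in the statement. We may assume that $\F(x)<a-2\eta$. Then \eqref{cert} forces $\Gamma(\x)\setminus J=\{i\}$ with $|v_i||x_i|>\eta$. So $i$ is tried in Step 2, and
\[
|x_i|>1/\rho_i,\qquad a+\eta-\F(\x)\le2\eta+|v_i|\le3\rho_i\eta.
\]
On the pyramid $Y=\conv(Q\cup\{\x\})$ we have $\F\le a+\eta$, so $Y\subseteq P_i$. Its volume is $|x_i|\vol Q/s$. By convexity, $\F\le\F(\x)+\eta$ on its subset $Y'=\x+(Y-\x)/(3\rho_i)$. By \eqref{round} and \eqref{volPi},
\[
\vol Y'\ge\frac{\vol Q}{s\rho_i(3\rho_i)^s}\ge\frac{\vol P_i}{\Lambda_i}.
\]
Suppose that every point queried for the index $i$ had a value above $\F(\x)+\eta$. Then there is no early stop, and no point of $Y'$ is removed. But by Lemma \ref{lem:geo}(1), the final body has volume at most $(1-1/e)^{3\log\Lambda_i}\vol P_i<\vol P_i/\Lambda_i$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:det}
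Given $L_\tau$, $R<\infty$ and $K\ge1$, there is a deterministic method that makes at most $K$ exact queries, all in $S\cap B_R$, and returns $\hat\x\in S\cap B_R$ with
\[
\F(\hat\x)-\F(\x^*)\le L_\tau\min\big\{\|\x^*\|,\ CRK^{-1/(2s)}\big\}\qquad\text{for all }\x^*\in S\cap B_R.
\]
\end{theorem}

\begin{proof}
Rescale so that $L_\tau=R=1$. For an integer $b\ge1$, put $\eta=b^{-1/2}$ and run BPSM with $\x^1=0$, $r=s-1$, $k=b$ and $\alpha_t=\eta$. By \eqref{basic}, every pair $(\bu^J,\bv^J)$ satisfies \eqref{cert}. Apply Lemma \ref{lem:last} at each node with $|J|=s-1$, and return the best point found. The root contributes the origin, so the gap is at most $\|\x^*\|$.

Let $J$ be terminal for $\x^*$. If $|J|=s-1$, Lemma \ref{lem:last} bounds the gap by $2\eta$. Otherwise \eqref{cert} and Lemma \ref{lem:term} bound it by $(1+\sqrt2)\eta$. The number of queries is at most $(6b)^{s-1}\cdot O(s^3b)\le(C_1b)^s$.

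If $K\ge C_1^s$, choose $b=\lfloor K^{1/s}/C_1\rfloor\ge K^{1/s}/(2C_1)$. If $K<C_1^s$, return the origin, whose gap is at most $\|\x^*\|\le1\le\sqrt{C_1}K^{-1/(2s)}$.
\end{proof}

For the same number of queries, this bound is always smaller than \eqref{old}, and it tends to zero. It counts queries only: we make no claim about the arithmetic cost of the centroids and simplices in Lemma \ref{lem:last}.

\begin{corollary}\label{cor}
Under the hypotheses of Proposition \ref{prop}, let $\tau>\tau^*$. The output $\hat\x$ of Theorem \ref{thm:det} satisfies
\[
\|\hat\x\|_0\le s,\qquad f(\hat\x)-f^*\le\frac{CL_\tau R}{K^{1/(2s)}},\qquad\psi(\hat\x)\le\frac{CL_\tau R}{(\tau-\tau^*)K^{1/(2s)}}.
\]
Its distance to the set of global solutions of \eqref{P1} tends to zero as $K\to\infty$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:det} to a solution $\x^*\in B_R$ of \eqref{P1}, and use \eqref{transfer}. The outputs lie in the compact set $S\cap B_R$, and each of their cluster points is feasible and optimal.
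\end{proof}

\subsection{Stochastic branching projected subgradient method}

A stochastic query gives no function value, but values can be estimated from subgradients. Let $\y\in S\cap B_R$, let $\vartheta$ be uniform on $[0,1]$, and let $\tilde\bd$ answer a query at $\vartheta\y\in S$. We call $\langle\tilde\bd,\y\rangle$ a \emph{sample} for $\y$. For almost every $\vartheta$, the convex function $\vartheta\mapsto\F(\vartheta\y)$ has derivative $\langle\bd,\y\rangle$ for all $\bd\in\partial\F(\vartheta\y)$. Hence a sample has mean $\F(\y)-\F(0)$ and variance at most $M^2R^2$.

Algorithm \ref{alg2} selects among the candidates by a knockout tournament with growing sample sizes, an idea taken from \cite{FRPU,EMM}.

\begin{algorithm}[ht]
\caption{Stochastic branching projected subgradient method (SBPSM)}\label{alg2}
\KwIn{$M$, $R<\infty$ and an integer $b\ge1$. Put $k=(s+1)^2b$ and $\beta=R/(M\sqrt k)$.}
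(\textit{Step 1}) Build the tree of Algorithm \ref{alg1} with $\x^1=0$, $r=s$, $\alpha_t=\beta$ and stochastic subgradients $\tilde\bd^t$. The candidate of node $J$ is now $\bu^J=\frac1k\sum_{t=1}^k\y^t$.

(\textit{Step 2}) Repeat candidates until their number $N$ is the next power of two. In round $j=1,\dots,\log_2N$, pair the remaining candidates and draw $\lceil(3/2)^jb\rceil$ new samples for each. From each pair keep one with the smaller sample mean.

\KwOut{The last remaining candidate $\hat\x$.}
\end{algorithm}

\begin{theorem}\label{thm:sto}
Suppose that \eqref{oracle} holds and $\x^*\in S\cap B_R$. Then SBPSM makes at most $((s+1)^2+24)6^sb^{s+1}$ queries, all in $S\cap B_R$, and returns $\hat\x\in S\cap B_R$ with $\E\F(\hat\x)-\F(\x^*)\le14MR/\sqrt b$. Consequently, for every $K\ge1$, at most $K$ stochastic queries suffice for
\[
\E\F(\hat\x)-\F(\x^*)\le CMRK^{-1/(2s+2)}.
\]
\end{theorem}

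\begin{proof}
At a node $J$, let $\bd^t$ be the conditional mean of $\tilde\bd^t$, and let $\xi^t=\tilde\bd^t-\bd^t$. Then $\|\bd^t\|\le M$, and the $\xi^t$ are martingale differences with conditional second moments at most $M^2$. Define
\[
Z_J:=\frac{R^2}{2\beta k}+\frac{\beta}{2k}\sum_t\|\tilde\bd^t\|^2+\Big|\frac1k\sum_t\langle\xi^t,\y^t-\x^*\rangle\Big|+R\Big\|\frac1k\sum_t\xi^t\Big\|.
\]
Condition on the history before $J$ is processed. The first two terms together have mean at most $MR/\sqrt k$. The third and fourth have means at most $2MR/\sqrt k$ and $MR/\sqrt k$. So $Z_J$ has conditional mean at most $4MR/\sqrt k$.

By convexity, $\F(\bu^J)-\F(\x^*)\le\frac1k\sum_t\langle\tilde\bd^t-\xi^t,\y^t-\x^*\rangle$. Also $\|\bv^J\|\le M+\|\frac1k\sum_t\xi^t\|$. Thus \eqref{basic} and Lemma \ref{lem:term}(1) give, at every terminal node,
\[
\F(\bu^J)-\F(\x^*)\le Z_J+MR/\sqrt b.
\]
Follow the path from the root that always moves to the first child contained in $\Gamma(\x^*)$. It has at most $s+1$ nodes and ends at a terminal node. Whether a node lies on this path is determined before the node is processed. Since $Z_J\ge0$, summing over the path yields
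\begin{equation}\label{bestcand}
\E\min_J\F(\bu^J)-\F(\x^*)\le\frac{4(s+1)MR}{\sqrt k}+\frac{MR}{\sqrt b}=\frac{5MR}{\sqrt b}.
\end{equation}

Now let $\z^0$ be a best candidate, and let $\z^j$ be the winner of the pair containing $\z^{j-1}$ in round $j$. The increase $\F(\z^j)-\F(\z^{j-1})$ is at most the sum of the absolute errors of two sample means. Hence
\[
\E[\F(\hat\x)-\F(\z^0)]\le\frac{2MR}{\sqrt b}\sum_{j\ge1}(2/3)^{j/2}\le\frac{9MR}{\sqrt b}.
\]
Together with \eqref{bestcand}, this proves the first bound.

Step 1 makes at most $(6b)^sk$ queries. Since $N\le2(6b)^s$, Step 2 makes at most $\sum_{j\ge1}2^{1-j}N\cdot2(3/2)^jb\le24b(6b)^s$. The total is at most $(C_2b)^{s+1}$. For the last claim, take $b=\lfloor K^{1/(s+1)}/C_2\rfloor$ if this is positive. Otherwise return the origin, whose gap is at most $MR$.
\end{proof}

\subsection{Matching lower bounds}

The lower bounds hold even without functional constraints, so that $\F=f$. The method may be randomized, may query dense points, and may use unlimited computation.

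\begin{theorem}\label{thm:low}
Let $s,K\ge1$, $L,M,R>0$ and $n\ge C^sK$. Consider any method that makes at most $K$ queries and returns $\hat\x\in S$. In each case below, there is a nonnegative, convex, continuously differentiable $f$ that vanishes at some $\x^*\in S\cap B_R$ and has the stated properties.
\begin{itemize}
\item[(1)] For exact queries: $f$ is $L$-Lipschitz and $\E f(\hat\x)\ge cLRK^{-1/(2s)}$.
\item[(2)] For stochastic queries: $f$ is $M$-Lipschitz and, for some oracle satisfying \eqref{oracle}, $\E f(\hat\x)\ge cMRK^{-1/(2s+2)}$.
\end{itemize}
\end{theorem}

We first construct many sparse points whose convex hull comes close to $S$ only through a set of marker coordinates. Codes at several distance scales keep the constants independent of $s$.

Let $q=s-1$, and let $b=16^T$ for an integer $T\ge1$. For $l\in[T]$, choose a maximal set $\mathcal C_l\subseteq[16]^q$ whose distinct words differ in more than $2^{-l}q$ positions. For $0<\varrho\le1$, a Hamming ball of radius $\varrho q$ has at most
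\[
\sum_{j\le\varrho q}\binom qj16^j\le(16/\varrho)^{\varrho q}(1+\varrho)^q\le(16e/\varrho)^{\varrho q}
\]
elements. By maximality, the balls of radius $2^{-l}q$ about $\mathcal C_l$ cover $[16]^q$; this is Gilbert's argument \cite{Gi}. Since $\sum_l2^{-l}\le1$ and $\sum_ll2^{-l}\le2$, the product $\W=\mathcal C_1\times\dots\times\mathcal C_T$ has at least $(b/(64e))^q$ elements.

Index the coordinates by the disjoint union of $U=[q]\times[16]^T$ and $V=\W\times[b]$. Then
\begin{equation}\label{sizeV}
|V|\ge(b/174)^s,\qquad|U|+|V|\le sb^s.
\end{equation}
For $\omega=(\omega^1,\dots,\omega^T)\in\W$ and $\nu=(\omega,i)\in V$, put
\[
A_\omega:=\{(j,\omega^1_j,\dots,\omega^T_j)\mid j\in[q]\}\subseteq U,\qquad\x^\nu:=\one_{A_\omega}/\sqrt q+\be_\nu,
\]
where $\be_\nu$ is a coordinate vector. If $q=0$, then $U$ is empty, $\W$ has one element, and all terms containing $1/\sqrt q$ are omitted. Each $\x^\nu$ lies in $S\cap B_2$. Let
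\[
\mathcal X:=\conv\{\x^\nu\mid\nu\in V\},\qquad\kappa:=\min\{s,3b\},\qquad\delta:=1/(13\sqrt b).
\]

\begin{lemma}\label{lem:far}
Every $\y\in S$ satisfies $\dist(\y,\mathcal X)\ge\delta(1-\sqrt\kappa\,\|\y_V\|)$.
\end{lemma}

\begin{proof}
Let $J=\Gamma(\y)\cap U$, so that $|J|\le q+1$, and let $\chi(\omega)=|A_\omega\setminus J|$. Define the nested sets
\[
\W_0:=\{\omega\mid\chi(\omega)\ge1\},\qquad\W_l:=\{\omega\mid1\le\chi(\omega)\le2^{-l}q/3\}\quad(l\in[T]).
\]
If $l\ge1$ and $\omega,\omega'\in\W_l$, then
\[
|A_\omega\cap A_{\omega'}|\ge(q-\chi(\omega))+(q-\chi(\omega'))-(q+1)\ge q-2^{-l}q.
\]
So corresponding components of $\omega$ and $\omega'$ differ in at most $2^{-l}q$ positions, and their first $l$ components must coincide. It follows that $|\W_T|\le1$, and that $U_l:=\bigcup_{\omega\in\W_l}A_\omega$ has at most $qb16^{-l}$ elements. The latter bound is trivial for $l=0$.

Each $A_\omega$ has exactly one element in each of the $q$ blocks $\{j\}\times[16]^T$. Since $|J|\le q+1$, at most two words have $\chi(\omega)=0$. Thus $E:=\W_T\cup(\W\setminus\W_0)$ has at most three elements. Put
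\[
\bw:=\frac6{\sqrt q}\sum_{l=0}^{T-1}2^l\one_{U_l\setminus J}+\one_{E\times[b]}.
\]
The first term has norm at most $6\sqrt b\sum_l2^{-l}\le12\sqrt b$, so $\|\bw\|^2\le147b\le\delta^{-2}$.

We claim that $\langle\bw,\x^\nu\rangle\ge1$ for every $\nu=(\omega,i)$. If $\omega\in E$, this follows from the second term of $\bw$. Otherwise $\omega\in\W_l\setminus\W_{l+1}$ for some $0\le l<T$. Then $\chi(\omega)>2^{-l}q/6$, and the $l$-th summand contributes $6\cdot2^l\chi(\omega)/q>1$.

Finally, $\bw$ vanishes on $J$, and $\y$ has at most $\kappa$ nonzero entries in $E\times[b]$. Hence $\langle\bw,\y\rangle\le\sqrt\kappa\|\y_V\|$. For every $\z\in\mathcal X$ we get $\|\z-\y\|/\delta\ge\langle\bw,\z-\y\rangle\ge1-\sqrt\kappa\|\y_V\|$.
\end{proof}

Next we hide one marker by adjoining it to a small ball, a device known from lower bounds for estimating the diameter of a convex body \cite{BGK}. Let $\theta=1/(4\sqrt\kappa)$, $D_0=S_V\cap B_\theta$, and $D_\nu=\conv(D_0\cup\{\be_\nu\})$ for $\nu\in V$. With $\phi(z)=\sqrt{z^2+(\delta/8)^2}-\delta/8$, define for $\nu\in V\cup\{0\}$
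\[
H_\nu(\y):=\phi(\dist(\y_V,D_\nu)),\qquad f_\nu(\y):=\phi(\dist(\y,\mathcal X))+\delta\sqrt\kappa\,H_\nu(\y).
\]
These functions are nonnegative and convex. They are continuously differentiable, because the squared distance to a closed convex set is. Each $H_\nu$ is $1$-Lipschitz, each $f_\nu$ is $2$-Lipschitz, and $f_\nu(\x^\nu)=0$ for $\nu\in V$.

\begin{lemma}\label{lem:hide}
For every $\y$, the set $I(\y):=\{\nu\in V\mid y_\nu>\theta\|\y_V\|\}$ has at most $16s$ elements. If $\nu\in V\setminus I(\y)$, then $H_\nu$ and $H_0$ have the same value and gradient at $\y$, and so do $f_\nu$ and $f_0$. If in addition $\y\in S$, then $f_\nu(\y)\ge\delta/2$.
\end{lemma}

\begin{proof}
Clearly $|I(\y)|\le\theta^{-2}\le16s$. Let $\nu\in V\setminus I(\y)$. For the second claim, it suffices to show that $\y_V$ has the same projection onto $D_0$ and onto $D_\nu$. This is clear if $\|\y_V\|\le\theta$. Otherwise both sets lie in the halfspace $\{\z\mid\langle\z,\y_V\rangle\le\theta\|\y_V\|\}$, and both contain the projection $\theta\y_V/\|\y_V\|$ of $\y_V$ onto that halfspace.

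For $\y\in S$, Lemma \ref{lem:far} and $\phi(z)\ge z-\delta/8$ give
\[
f_0(\y)\ge\delta(1-\sqrt\kappa\|\y_V\|)+\delta\sqrt\kappa(\|\y_V\|-\theta)-\delta/4=\delta/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $C_3=64\cdot174$. Let $b$ be the least power of $16$ that is at least $C_3K^{1/s}$ in case (1), and at least $C_3K^{1/(s+1)}$ in case (2). By \eqref{sizeV}, the construction uses at most $C^sK$ coordinates. The functions ignore any further ones. Write $\PP_\nu$ for the law of the run on $f_\nu$. We will show that
\begin{equation}\label{goal}
\frac1{|V|}\sum_{\nu\in V}\PP_\nu\big(\nu\in I(\hat\x)\big)\le\frac12.
\end{equation}
By Lemma \ref{lem:hide}, some $\nu\in V$ then has $\E f_\nu(\hat\x)\ge\delta/4=1/(52\sqrt b)$. The theorem follows by rescaling to $\frac{LR}4f_\nu(2\x/R)$ in case (1) and to $\frac{MR}8f_\nu(2\x/R)$ in case (2), since the oracles below return vectors of norm at most $4$.

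\smallskip
(1) Here \eqref{sizeV} gives $|V|\ge64^sK\ge64sK$. Fix the random seed and run the method on $f_0$. The sets $I(\cdot)$ of its queries and its output together contain at most $16s(K+1)\le|V|/2$ indices. For every other $\nu$, the run on $f_\nu$ is identical by Lemma \ref{lem:hide}, so $\nu\notin I(\hat\x)$. Averaging over the seed proves \eqref{goal}.

\smallskip
(2) Here \eqref{sizeV} gives $|V|\ge64s$ and $b|V|\ge64^{s+1}K\ge512s^4K$. Put $\gamma=16s\delta\sqrt\kappa$, so that $\gamma^2\le2s^3/b$. If $\gamma>1/2$, then $b<8s^3$ and hence $|V|\ge64sK$. The argument in (1) then applies to the noiseless oracle.

Suppose that $\gamma\le1/2$. At a query $\y$, draw $\zeta\in V\cup\{0\}$, giving probability $1/(16s)$ to each element of $I(\y)$ and the remaining probability to $0$. Then draw a sign $\sigma\in\{-1,1\}$. On the instance $f_\nu$, its mean is $\gamma$ if $\zeta=\nu\ne0$, and zero otherwise. Return
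\[
\tilde\bd=\nabla f_0(\y)+\sigma\big(\nabla H_\zeta(\y)-\nabla H_0(\y)\big).
\]
Then $\|\tilde\bd\|\le4$. By Lemma \ref{lem:hide} and $\gamma/(16s)=\delta\sqrt\kappa$, we have $\E\tilde\bd=\nabla f_\nu(\y)$.

We finish with the change-of-measure argument of \cite{ACFS}. Regard $\PP_\nu$ as the law of the seed and of all pairs $(\zeta,\sigma)$. These determine the run by a rule that does not depend on $\nu$. Let $N_\nu$ count the draws with $\zeta=\nu$, so that $\sum_{\nu\in V}N_\nu\le K$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\PP_0\,\|\,\PP_\nu)=-\tfrac12\log(1-\gamma^2)\,\E_0N_\nu\le\gamma^2\,\E_0N_\nu.
\]
By the inequalities of Pinsker and Jensen, the left side of \eqref{goal} is at most
\[
\frac{\E_0|I(\hat\x)|}{|V|}+\sqrt{\frac{\gamma^2K}{2|V|}}\le\frac{16s}{|V|}+\sqrt{\frac{s^3K}{b|V|}}\le\frac12.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec5}

The residual in the subgradient bounds for exact penalized CCO can be removed without relaxing the cardinality constraint. The best dimension-free rates are $K^{-1/(2s)}$ for exact subgradients and $K^{-1/(2s+2)}$ for stochastic ones, up to absolute constants. Under CC-pseudonormality, gaps for the penalized problem control both the objective value and the infeasibility in the original problem.

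Two questions remain. Our lower bounds use a dimension that grows with $K$, and the optimal joint dependence on $n$ and $K$ is not determined here. It would also be useful to attain the rate $K^{-1/(2s)}$ with steps as cheap as those of BPSM.

\end{document}
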